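\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\tx}{\tilde x}

\title{Optimal Structural Adaptivity of Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader-follower network may track its input faster when its agents ignore some of their neighbors. Pan, Shao, Mesbahi, Li and Xi gave an eigenvector rule for neighbor selection that never lowers the convergence rate of a strongly connected network. This paper gives a distributed rule that attains the largest possible rate. We consider weighted directed networks of $n$ agents with a common constant input, in which every agent is reachable from a leader. In continuous time the largest rate is an explicit min--max quantity $\kappa$, which the eigenvector rule can miss by an arbitrarily large factor. The proposed rule uses one auxiliary scalar per agent, initialized at one. Among all time-varying selections, it minimizes the worst-case error of every agent at every instant. Our main theorem states that stopping the rule at any time $T>0$ leaves an acyclic network of rate at least
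\[
\kappa-\frac1T\log\sum_{l=0}^{n-2}\frac{(\kappa T)^l}{l!}.
\]
This bound is attained for all $n\ge2$, $\kappa$ and $T$, and the rate is exactly $\kappa$ after an explicit finite time. On strongly connected continuous-time networks with a common clock, a randomized variant that uses only relative state measurements eventually selects optimal networks, almost surely, from every non-equilibrium state. Optimal rates and finite-time bounds are also obtained for discrete-time networks with fixed self-weights, and for continuous-time networks with a budget of neighbors per agent, including spanning trees.
\end{abstract}

\section{Introduction}

Diffusive coupling is the standard mechanism by which a group of agents follows a signal that only a few of them receive \cite{JLM,ME}. Whether the group follows the signal depends on reachability alone. How fast it does so depends on the smallest eigenvalue of the perturbed, or grounded, Laplacian \cite{PS}. This eigenvalue is not monotone in the set of directed links, since an agent is held back by those neighbors that lag behind it.

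Neighbor selection takes advantage of this effect. Shao et al.\ \cite{Shao} studied the \emph{following the slower neighbor} (FSN) rule on undirected networks. Under this rule an agent keeps the neighbors that have a smaller entry in the principal eigenvector of the perturbed Laplacian. Pan et al.\ \cite{Pan} treated strongly connected directed networks $\cG$. They proved that the FSN network preserves reachability from the input and that its convergence rate $\lambda_1$ satisfies
\begin{equation}\label{eq:pan}
\lambda_1(\cG^{\rm FSN})\ge\lambda_1(\cG)
\end{equation}
\cite[Theorem 2]{Pan}, with a counterpart in discrete time. They also recovered the eigenvector from limits, as $t\to\infty$, of ratios of agent velocities. Inequality \eqref{eq:pan} does not compare the FSN network with other selections, and it gives no guarantee for a selection made after a finite time. This leads us to ask \emph{whether agents with local information can find the fastest reduced network, and how much they lose by stopping early.}

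Several lines of work bear on this question. Since the agents choose their neighbors independently, the candidate matrices form a product family. The Perron eigenvalue of such a family can be optimized centrally, by repeated eigenvector computations \cite{Prot,CP}. In fact, the FSN rule is one step of the greedy method studied in \cite{CP}. Optimal switching among consensus protocols is treated by variational methods in \cite{RMB}. Agents that react only to neighbors on one side of them were studied by Manfredi and Angeli \cite{MA}, who gave conditions for consensus, and by Hendrickx and Brunetto \cite{HB}, who considered choosing the weights of such a system for speed. Our rule is a unilateral interaction of this kind, used as a Bellman equation for neighbor selection.

\emph{Contributions.} We replace \eqref{eq:pan} by optimality, with a sharp guarantee at every finite time. The input is common and constant, the weights and leader gains are arbitrary, and every agent is assumed to be reachable from a leader.

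First, we show that in continuous time the largest rate of a reduced network is
\begin{equation}\label{eq:kappa}
\kappa=\min_{\emptyset\ne S\subseteq\cV}\ \max_{i\in S}\Big(\delta_i+\sum_{j\notin S}w_{ij}\Big),
\end{equation}
where $w_{ij}$ are the weights and $\delta_i$ are the leader gains. A local rule with one auxiliary scalar per agent has this rate, and no time-varying selection has a smaller worst-case error at any agent or any time (Theorem \ref{thm:response}). Second, our main result (Theorem \ref{thm:main}) gives the exact worst-case rate of the fixed network obtained by stopping the rule at time $T$. For integer weights and gains, that network is optimal once $T>2(n-2)\log(2\kappa)$. Third, for $\epsilon\le1/2$, if switching achieves worst-case error $\epsilon$ at time $T$, then a locally computed fixed network achieves $4\epsilon$ at time $2T$ (Theorem \ref{thm:fixed}). Fourth, on strongly connected networks the auxiliary scalar can be replaced by state measurements, a common clock and private coin flips (Theorem \ref{thm:data}). Finally, we treat discrete-time networks with fixed self-weights (Theorem \ref{thm:discrete}) and neighbor budgets (Theorem \ref{thm:budget}).

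The gain over the FSN rule can be large. The ratio of the two rates is unbounded on four agents. With unit weights and gains both rates equal one, but the settling times can differ by a factor of order $n$.

Two ingredients have classical precedents. Formula \eqref{eq:kappa} is a weighted form of the strong robustness used in resilient estimation \cite{MS}, and it is attained by a greedy ordering like that of Matula and Beck \cite{MB}. The key step, Lemma \ref{lem:key}, says that the optimal step response has an increasing failure rate average. Brown and Chaganty \cite{BC} proved this property for passage times of stochastically monotone Markov chains with monotone paths. In our setting the dynamics are nonlinear and the order of the agents changes with time, and we give a direct proof by scaling.

Notation is fixed in \S\ref{sec:prelim}, and \S\ref{sec:motiv} shows how the FSN rule can fail to be optimal. Continuous and discrete time are the subjects of \S\ref{sec:ct} and \S\ref{sec:dt}. Budgets and spanning trees are treated in \S\ref{sec:tree}, an example with unit weights is analyzed in \S\ref{sec:ex}, and \S\ref{sec:end} concludes.

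\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $s_+=\max\{s,0\}$, $\one$ for the vector of ones, and $\one_S$ for the indicator vector of a set $S$. Inequalities and absolute values of vectors are entrywise. The maximum norm and the matrix norm it induces are denoted by $\|\cdot\|$. Put $E_0=0$ and
\[
E_m(s)=e^{-s}\sum_{l=0}^{m-1}\frac{s^l}{l!},\qquad m\ge1,\ s\ge0.
\]
For $m\ge1$ one has $E_m(0)=1$, $E_{m-1}\le E_m$, $E_m'=-(E_m-E_{m-1})$, and $E_m(s)<1$ when $s>0$.

We call a vector field $f(t,y)$ \emph{cooperative} if it is measurable in $t$, Lipschitz in $y$ uniformly in $t$, and $f_i$ is nondecreasing in $y_j$ for $j\ne i$. A locally absolutely continuous $y$ is a \emph{subsolution} if $\dot y\le f(t,y)$ almost everywhere, and a \emph{supersolution} if $\dot y\ge f(t,y)$ almost everywhere. The following comparison principle is standard \cite{Smith}.

\begin{lem}\label{lem:comp}
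Let $y$ be a subsolution and $\hat y$ a supersolution of a cooperative field. If $y(0)\le\hat y(0)$, then $y(t)\le\hat y(t)$ for all $t\ge0$.
\end{lem}
\begin{proof}
Let $g=\sum_i(y_i-\hat y_i)_+$. Where $y_i>\hat y_i$, we have $f_i(t,y)\le f_i(t,\max\{y,\hat y\})\le f_i(t,\hat y)+Cg$, with $C$ a Lipschitz constant. Thus $\dot g\le nCg$ almost everywhere, and $g(0)=0$ gives $g\equiv0$.
\end{proof}

\subsection{Graph Theory}

The network $\cG$ has agents $\cV=\{1,\dots,n\}$, $n\ge2$, and weights $w_{ij}\ge0$. Agent $i$ may follow the agents in $\cN_i=\{j\ne i:w_{ij}>0\}$. It is \emph{reachable} from $j$ if $j=i$ or if a chain of agents, each a neighbor of the preceding one, leads from $i$ to $j$. The network is \emph{strongly connected} if this holds for all $i,j$.

A \emph{reduced network} $\cH$ is a choice of sets $J_i\subseteq\cN_i$, with the weights of the retained links unchanged. For $y\in\mathbb R^n$, let $\cG[y]$ be the reduced network with
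\[
J_i=\{j\in\cN_i:\ y_j<y_i\}.
\]
Every $\cG[y]$ is acyclic.

\subsection{Leader-follower Networks}

Agent $i$ receives the constant input $u\in\mathbb R$ with gain $\delta_i\ge0$. It is a \emph{leader} if $\delta_i>0$ and a \emph{follower} otherwise. For $J\subseteq\cV\setminus\{i\}$ put
\[
c_i(J)=\delta_i+\sum_{j\in J}w_{ij},
\]
so that $\kappa=\min_{S\neq\emptyset}\max_{i\in S}c_i(\cV\setminus S)$. In continuous time, the error $\tx=x-u\one$ of the state $x$ on a reduced network $\cH$ obeys
\begin{equation}\label{eq:ct}
\dot{\tx}=-L_B(\cH)\tx,\qquad [L_B(\cH)y]_i=\delta_iy_i+\sum_{j\in J_i}w_{ij}(y_i-y_j).
\end{equation}
The \emph{convergence rate} $\lambda_1(\cH)$ is the smallest real part of an eigenvalue of $L_B(\cH)$. If $\cH$ is acyclic, then $L_B(\cH)$ is triangular after relabeling, and
\begin{equation}\label{eq:dag}
\lambda_1(\cH)=\min_i c_i(J_i).
\end{equation}
A \emph{schedule} is a measurable map $t\mapsto\cH(t)$ used in \eqref{eq:ct}. Its \emph{step error} is the solution with $\tx(0)=\one$. By Lemma \ref{lem:comp}, the $i$th entry of the step error at time $t$ is the largest value of $|\tx_i(t)|$ over all $\|\tx(0)\|\le1$.

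Suppose that $\cG$ is strongly connected and has a leader. By the Perron--Frobenius theorem \cite{HJ}, $\lambda=\lambda_1(\cG)$ is then a positive simple eigenvalue of $L_B(\cG)$. It has positive right and left eigenvectors $v$ and $\xi$ with $\xi^\top v=1$, every positive eigenvector is a multiple of $v$, and
\begin{equation}\label{eq:pf}
e^{\lambda t}e^{-L_B(\cG)t}\to v\xi^\top\qquad(t\to\infty).
\end{equation}
The FSN network of \cite{Pan} is $\cG[v]$.

\section{A Motivational Example}\label{sec:motiv}

Let $K\ge4$. Consider four agents, of which only the first is a leader, with
\[
\delta_1=K,\quad w_{12}=K-1,\quad w_{21}=4,\quad w_{23}=w_{31}=K,\quad w_{34}=\tfrac12K^2-1,\quad w_{43}=K+2
\]
and no other links. This network is strongly connected. Substitution shows that $v=(K,\,2K,\,2K+2,\,2K+4)^\top$ satisfies $L_B(\cG)v=v$, so $\lambda_1(\cG)=1$.

The FSN network has $J_1=\emptyset$, $J_2=J_3=\{1\}$ and $J_4=\{3\}$. By \eqref{eq:dag}, its rate is $4$. If agent 2 also keeps agent 3, the network is still acyclic and its rate is $K$. The FSN rule thus loses the arbitrarily large factor $K/4$.

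The reason is that agent 3 lags only while it follows agent 4, and it drops that link. Agent 2 should therefore judge its neighbors by how they behave after they have made their own selections. The rule below does so. It needs only the following assumption, which is in force from now on.

\medskip\noindent\textbf{Assumption 1.} Every agent is reachable in $\cG$ from some leader.
\medskip

Under Assumption 1, each nonempty set $S$ contains a leader or an agent with a neighbor outside $S$. Hence $\kappa>0$. Taking $S=\cV$ shows that $\kappa\le\max_i\delta_i$.

\section{Continuous-time Leader-follower Networks}\label{sec:ct}

Let agent $i$ hold a scalar $z_i$, which it compares with those of its neighbors and updates by
\begin{equation}\label{eq:z}
\dot z_i=F_i(z):=-\delta_iz_i-\sum_{j\in\cN_i}w_{ij}(z_i-z_j)_+,\qquad \one\le z(0)\le\chi\one .
\end{equation}
The standard initialization is $\chi=1$, that is, $z(0)=\one$. General $\chi\ge1$ is needed in \S\ref{sec:impl}. The field $F$ is cooperative and positively homogeneous, and
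\begin{equation}\label{eq:min}
F(y)=-L_B(\cG[y])\,y\le-L_B(\cH)\,y\qquad\text{for all $y$ and all reduced networks $\cH$}.
\end{equation}
Since $e^{-t\max_i\delta_i}\one$ is a subsolution, $z(t)$ is positive for all $t$.

\begin{defn}[FCN network]
The \emph{following the closer neighbor} (FCN) network at time $T$ is $\cG[z(T)]$. The FCN schedule is $t\mapsto\cG[z(t)]$.
\end{defn}

We begin with two properties of $z$. The first bounds its size.

\begin{lem}\label{lem:env}
There is an ordering $i_1,\dots,i_n$ of $\cV$ such that, for all $m$ and $t\ge0$,
\[
c_{i_m}(\{i_1,\dots,i_{m-1}\})\ge\kappa\qquad\text{and}\qquad z_{i_m}(t)\le\chi E_m(\kappa t).
\]
Moreover, $\|z(t)\|\ge e^{-\kappa t}$.
\end{lem}
\begin{proof}
Given $i_1,\dots,i_{m-1}$, let $S$ be the set of the remaining agents, and let $i_m\in S$ maximize $c_i(\cV\setminus S)$. The maximum is at least $\kappa$ by \eqref{eq:kappa}.

Put $y_{i_m}(t)=\chi E_m(\kappa t)$ and $\Delta_m=\chi(E_m(\kappa t)-E_{m-1}(\kappa t))\ge0$. Then $y_{i_m}\ge\Delta_m$, and $y_{i_m}-y_{i_l}\ge\Delta_m$ for $l<m$. Therefore
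\[
F_{i_m}(y)\le-c_{i_m}(\{i_1,\dots,i_{m-1}\})\Delta_m\le-\kappa\Delta_m=\dot y_{i_m}.
\]
So $y$ is a supersolution with $y(0)=\chi\one$, and $z\le y$.

Now let $S$ attain the minimum in \eqref{eq:kappa}. We have $F_i(\one_S)=-c_i(\cV\setminus S)\ge-\kappa$ for $i\in S$, and $F_i(\one_S)=0$ otherwise. Thus $e^{-\kappa t}\one_S$ is a subsolution, and $z(t)\ge e^{-\kappa t}\one_S$.
\end{proof}

Lemma \ref{lem:env} says that each $z_i$ decays quickly on average over $[0,T]$. To stop at time $T$, we need it to decay quickly at that instant, however often the agents have overtaken one another. The second property provides this.

\begin{lem}\label{lem:key}
For every $i$, the function $t\mapsto z_i(t)^{1/t}$ is nonincreasing on $(0,\infty)$. Consequently, for $T>0$, the neighbor sets $J_i$ of $\cG[z(T)]$ satisfy
\begin{equation}\label{eq:key}
c_i(J_i)\ \ge\ -\frac{\dot z_i(T)}{z_i(T)}\ \ge\ -\frac{\log z_i(T)}{T}.
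\end{equation}
\end{lem}
\begin{proof}
Dividing \eqref{eq:z} by $z_i$ gives
\begin{equation}\label{eq:log}
-\frac{\dot z_i}{z_i}=\delta_i+\sum_{j\in\cN_i}w_{ij}\Big(1-\frac{z_j}{z_i}\Big)_+ .
\end{equation}
Fix $r\ge1$ and put $y_i(t)=z_i(rt)^{1/r}$. Since $(1-s^r)_+\ge(1-s)_+$ for all $s>0$,
\[
-\frac{\dot y_i(t)}{y_i(t)}=-\frac{\dot z_i(rt)}{z_i(rt)}
=\delta_i+\sum_{j\in\cN_i}w_{ij}\Big(1-\Big(\frac{y_j}{y_i}\Big)^{r}\Big)_+
\ge\delta_i+\sum_{j\in\cN_i}w_{ij}\Big(1-\frac{y_j}{y_i}\Big)_+ .
\]
Thus $\dot y\le F(y)$. Also $y(0)\le z(0)$, because $z(0)\ge\one$. Lemma \ref{lem:comp} yields $z_i(rt)^{1/r}\le z_i(t)$, which is the asserted monotonicity.

The derivative of $t^{-1}\log z_i(t)$ at $T$ is therefore nonpositive, which is the second inequality in \eqref{eq:key}. The first follows from \eqref{eq:log}, where the factor multiplying $w_{ij}$ is at most one for $j\in J_i$ and is zero otherwise.
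\end{proof}

\subsection{Reachability Analysis of FCN Networks}

With the standard initialization, stopping early never disconnects an agent from the input.

\begin{thm}[LF-reachability]\label{thm:reach}
Let $\chi=1$ and $T>0$. In $\cG[z(T)]$, every agent is reachable from a leader.
\end{thm}
\begin{proof}
Lemma \ref{lem:env} gives $z_i(T)\le E_n(\kappa T)<1$, so $c_i(J_i)>0$ by \eqref{eq:key}. Hence every follower keeps a neighbor. The value of $z(T)$ decreases strictly along retained links, so by following them from any agent we arrive at a leader.
\end{proof}

\subsection{Convergence Rate Analysis of FCN Networks}

We first identify the best performance that neighbor selection can deliver.

\begin{thm}[Optimal response]\label{thm:response}
Let $\chi=1$. The step error of the FCN schedule is $z(t)$, and the step error of every schedule is at least $z(t)$ in each entry, for all $t\ge0$. Furthermore,
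\[
e^{-\kappa t}\le\|z(t)\|\le E_n(\kappa t)\qquad\text{and}\qquad\max_{\cH}\lambda_1(\cH)=\kappa,
\]
where the maximum is over all reduced networks, acyclic or not.
\end{thm}
\begin{proof}
By \eqref{eq:min}, $z$ solves \eqref{eq:ct} under the FCN schedule, and the step error of any schedule is a supersolution of \eqref{eq:z}. This proves the first assertion. The bounds on $\|z(t)\|$ are in Lemma \ref{lem:env}.

If $\lambda_1(\cH)>\kappa$, the step error of $\cH$ would be $o(e^{-\kappa t})$, which contradicts these facts. If each $i_m$ keeps its neighbors among $i_1,\dots,i_{m-1}$, then the rate is at least $\kappa$ by \eqref{eq:dag}.
\end{proof}

\begin{rem}
Inequality \eqref{eq:min} remains true if each link is scaled by a factor in $[0,1]$. The lower bound $z(t)$ therefore also holds when links may be weakened. It holds for state-dependent rules as well, since such a rule produces a schedule along each trajectory.
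\end{rem}

We can now state the main result, which concerns the fixed network left when the adaptation stops.

\begin{thm}[Convergence rate]\label{thm:main}
Let Assumption 1 hold and let $z$ solve \eqref{eq:z}.
\begin{enumerate}
\item[(i)] For every $T>0$,
\begin{equation}\label{eq:main}
\lambda_1(\cG[z(T)])\ \ge\ \beta(T):=\kappa-\frac1T\log\Big(\chi\sum_{l=0}^{n-2}\frac{(\kappa T)^l}{l!}\Big).
\end{equation}
\item[(ii)] Choose $\gamma\in(0,\kappa]$ such that none of the finitely many numbers $c_i(J)$ lies in $(\kappa-\gamma,\kappa)$. For integer weights and gains one may take $\gamma=1$. Then $\lambda_1(\cG[z(T)])=\kappa=\max_\cH\lambda_1(\cH)$ whenever
\[
T>T^*:=\frac2\gamma\Big(\log\chi+(n-2)\log\frac{2\kappa}\gamma\Big).
\]
\item[(iii)] Let $\chi=1$. For all $n\ge2$, $\kappa>0$ and $T>0$, there is a strongly connected network with these values of $n$ and $\kappa$ for which \eqref{eq:main} is an equality.
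\end{enumerate}
\end{thm}
\begin{proof}
(i) Note that $\chi E_{n-1}(\kappa T)=e^{-\beta(T)T}$ and $\beta(T)\le\kappa$. By \eqref{eq:dag}, it suffices to show that $c_i(J_i)\ge\beta(T)$ for each agent $i$.

\emph{Case 1:} $z_i(T)\le\chi E_{n-1}(\kappa T)$. The claim follows from \eqref{eq:key}.

\emph{Case 2:} $z_i(T)>\chi E_{n-1}(\kappa T)$. By Lemma \ref{lem:env}, the agents $i_1,\dots,i_{n-1}$ all fall under Case 1. Hence $i=i_n$, and $z_i(T)>z_j(T)$ for every $j\ne i$. So $J_i=\cN_i$, and $c_i(J_i)\ge\kappa\ge\beta(T)$ by Lemma \ref{lem:env}.

(ii) Writing $\kappa T=(2\kappa/\gamma)(\gamma T/2)$, we find
\[
\sum_{l=0}^{n-2}\frac{(\kappa T)^l}{l!}\le\Big(\frac{2\kappa}\gamma\Big)^{n-2}e^{\gamma T/2}.
\]
Hence $\beta(T)\ge\kappa-\frac\gamma2-\frac{\gamma T^*}{2T}>\kappa-\gamma$ for $T>T^*$. By \eqref{eq:dag}, the rate is one of the numbers $c_i(J)$, so it is at least $\kappa$. Theorem \ref{thm:response} gives equality.

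(iii) Here $\beta(T)>0$. Let $\mu\in[\beta(T),\kappa]$. Take the directed cycle with $w_{1n}=w_{21}=\dots=w_{n,n-1}=\kappa$, gains $\delta_1=\kappa$ and $\delta_n=\mu$, and no other leaders. In any nonempty $S$, the agent $i$ of smallest index has $c_i(\cV\setminus S)\ge\kappa$, and $\max_i\delta_i=\kappa$. So \eqref{eq:kappa} has the prescribed value. We claim that on $[0,T]$,
\[
z_m(t)=E_m(\kappa t)\quad(m\le n-1),\qquad z_n(t)=e^{-\mu t}.
\]
These functions solve \eqref{eq:z} provided that $z_1\le z_n\le z_{n-1}$. The first inequality holds because $\mu\le\kappa$. For the second, Lemma \ref{lem:key} applied to the path on $1,\dots,n-1$ shows that $E_{n-1}(\kappa t)^{1/t}$ is nonincreasing (it is constant when $n=2$). Hence $E_{n-1}(\kappa t)\ge e^{-\beta(T)t}\ge e^{-\mu t}$ on $[0,T]$, and the claim follows by uniqueness.

At time $T$, agents $1$ and $n$ keep no neighbor, and each other agent keeps its predecessor. The rate is therefore $\mu$. Choosing $\mu=\beta(T)$ completes the proof.
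\end{proof}

\begin{rem}
For $\chi=1$, $n\ge3$ and $\gamma\le\kappa/2$, the time $T^*$ is sharp for this rule up to a factor of four. Indeed, let $T=\frac{n-2}\gamma\log\frac\kappa\gamma\ge T^*/4$. Since $1+s\log s\ge s$,
\[
\sum_{l=0}^{n-2}\frac{(\kappa T)^l}{l!}\ge\Big(1+\frac{\kappa T}{n-2}\Big)^{n-2}\ge\Big(\frac\kappa\gamma\Big)^{n-2}=e^{\gamma T}.
\]
Thus $\mu=\kappa-\gamma$ is allowed in the cycle above. That network satisfies the condition on $\gamma$ in (ii), and its FCN network at time $T$ is not optimal.
\end{rem}

The rate of a fixed network describes its behavior for large $t$. The same data also yield a fixed network with a guarantee at a prescribed accuracy.

\begin{thm}[Transient response]\label{thm:fixed}
Let $\chi=1$, $T>0$ and $0<\epsilon\le1/2$. Suppose that the step error of some schedule has norm at most $\epsilon$ at time $T$. Put
\[
\theta=\frac1T\log\frac1{2\epsilon},\qquad y_i=\min_{0\le s\le T}e^{\theta s}\big(z_i(s)+\epsilon\big).
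\]
Then $\|e^{-L_B(\cG[y])t}\|\le\epsilon^{-1}(2\epsilon)^{t/T}$ for all $t\ge0$. In particular, the step error of $\cG[y]$ at time $2T$ has norm at most $4\epsilon$.
\end{thm}
\begin{proof}
By Theorem \ref{thm:response}, $z(T)\le\epsilon\one$. Hence $\epsilon\le y_i\le1$, and the minimum is attained at some $s\in(0,T]$, since the value at $0$ is $1+\epsilon$. The derivative at this $s$ is nonpositive, that is,
\[
\theta\big(z_i(s)+\epsilon\big)\le\delta_iz_i(s)+\sum_{j\in\cN_i}w_{ij}\big(z_i(s)-z_j(s)\big)_+ .
\]
Multiply by $e^{\theta s}$, and use $e^{\theta s}z_i(s)\le y_i$ and $e^{\theta s}(z_i(s)-z_j(s))\le y_i-y_j$. This gives $\theta y\le L_B(\cG[y])y$. So $\epsilon^{-1}e^{-\theta t}y$ is a supersolution of \eqref{eq:ct} on $\cG[y]$, and its initial value is at least $\one$. Lemma \ref{lem:comp} and $y\le\one$ give the bound.
\end{proof}

\subsection{Distributed Implementation of Neighbor Selection}\label{sec:impl}

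Equation \eqref{eq:z} is already local. For integer data, upper bounds on $n$ and $\max_i\delta_i$ suffice to fix a stopping time beyond $T^*$. However, the agents must exchange the variables $z_i$, whereas the scheme of \cite{Pan} uses only observed states. We now remove this requirement.

Give each agent a direction $\sigma_i\in\{-1,1\}$. Under the \emph{$\sigma$-rule}, agent $i$ follows the neighbors $j$ with $\sigma_i(x_j-x_i)>0$. The error then obeys $\dot\tx=F^\sigma(\tx)$, where
\[
F^\sigma_i(y)=-\delta_iy_i+\sigma_i\sum_{j\in\cN_i}w_{ij}\big(\sigma_i(y_j-y_i)\big)_+ .
\]
Suppose that all errors have the same strict sign and that every $\sigma_i$ has the opposite sign. Then $|\tx|$ is a positive multiple of a solution of \eqref{eq:z}, and the $\sigma$-rule is the FCN schedule. The following algorithm brings the network into this situation.

\begin{alg}\label{alg:data}
The agents share a clock. In epoch $k=1,2,\dots$, each agent $i$ does the following.
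\begin{enumerate}
\item[(a)] Draw $\sigma_i$ by an independent fair coin flip, and use the $\sigma$-rule for one time unit.
\item[(b)] Follow all of $\cN_i$ for $k$ time units. At the end, set $\sigma_i=1$ if $\dot x_i>0$, and $\sigma_i=-1$ otherwise.
\item[(c)] Use the $\sigma$-rule for $k^2$ time units.
\end{enumerate}
Let $\cH_k$ be the reduced network in use at the end of epoch $k$.
\end{alg}

\begin{thm}\label{thm:data}
Let $\cG$ be strongly connected and have a leader. There is $k_0$, depending only on the weights and gains, such that the following holds under Algorithm \ref{alg:data} for every $x(0)\ne u\one$. For each integer $l\ge1$, with probability at least $1-2^{-l}$,
\[
\lambda_1(\cH_k)=\kappa\qquad\text{for all }k\ge k_0+l .
\]
Moreover, $\limsup_{t\to\infty}t^{-1}\log\|\tx(t)\|\le-\kappa$ almost surely.
\end{thm}
\begin{proof}
All the fields involved are cooperative and positively homogeneous. By uniqueness in backward time, $\tx$ never vanishes. Comparison with constant vectors shows that $\|\tx\|$ is nonincreasing and that the cones $\{y\ge0\}$ and $\{y\le0\}$ are invariant. Let $\Phi^\sigma$ be the time-one map of $F^\sigma$, and let $\lambda,v,\xi$ be as in \eqref{eq:pf}.

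\emph{Step 1.} We show that there is $\alpha>0$ such that, for each $y\ne0$, the inequality
\begin{equation}\label{eq:good}
|\xi^\top\Phi^\sigma(y)|\ge\alpha\|y\|
\end{equation}
holds for at least half of the vectors $\sigma$, and holds for all of them if $y\ge0$ or $y\le0$.

If $y\ge0$ or $y\le0$, then $\Phi^\sigma(y)$ is a nonzero vector in the same cone, so $\xi^\top\Phi^\sigma(y)\ne0$. Otherwise $y$ is not constant, and there are $i$ and $j\in\cN_i$ with $y_i\ne y_j$. Group the sign vectors into pairs $\sigma^\pm$ that differ only in $\sigma^\pm_i=\pm1$. The two fields of a pair differ only in entry $i$, where
\[
F_i^{\sigma^+}(\hat y)-F_i^{\sigma^-}(\hat y)=\sum_{j\in\cN_i}w_{ij}|\hat y_j-\hat y_i|\ge0\qquad\text{for all }\hat y .
\]
Their solutions from $y$ thus satisfy $y^+(t)\ge y^-(t)$. The difference $\Delta=y_i^+-y_i^-$ has $\dot\Delta(0)>0$, and cooperativity gives $\dot\Delta\ge-c_i(\cN_i)\Delta$. Hence $\Delta(1)>0$, and $\xi^\top\Phi^{\sigma^+}(y)>\xi^\top\Phi^{\sigma^-}(y)$. At most one of these two numbers is zero.

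It follows that the $2^{n-1}$th largest of the $2^n$ numbers $|\xi^\top\Phi^\sigma(y)|$ is a positive continuous function on the unit sphere. The smallest of them is positive and continuous on the intersection of the sphere with the two cones. Compactness and homogeneity give $\alpha$.

\emph{Step 2.} Call an epoch \emph{good} if \eqref{eq:good} holds for its initial error $y$ and its coin flips. In a good epoch $k$, put $a=\xi^\top\Phi^\sigma(y)$, so that $\|\Phi^\sigma(y)\|\le|a|/\alpha$. By \eqref{eq:pf}, at the end of (b),
\[
\tx=ae^{-\lambda k}\big(v+o(1)\big),\qquad \dot x=-L_B(\cG)\tx=-ae^{-\lambda k}\big(\lambda v+o(1)\big),
\]
where the terms $o(1)$ tend to zero as $k\to\infty$, uniformly over good epochs.

Put $\chi=2\max_iv_i/\min_iv_i$. There is then $k_0$ such that, in every good epoch $k\ge k_0$, all errors at the end of (b) have the strict sign of $a$, every $\sigma_i$ has the opposite sign, and $\max_i|\tx_i|\le\chi\min_i|\tx_i|$. During (c), $|\tx|$ divided by its smallest initial entry solves \eqref{eq:z}. Enlarge $k_0$ so that $k_0^2>T^*$. Then $\lambda_1(\cH_k)=\kappa$ by Theorem \ref{thm:main}. By Lemma \ref{lem:env}, the epoch multiplies $\|\tx\|$ by at most $\chi E_n(\kappa k^2)$. The error now lies in one of the invariant cones, so all later epochs are good.

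\emph{Step 3.} Given the past, each epoch is good with probability at least $1/2$. Hence one of the epochs $k_0,\dots,k_0+l-1$ is good with probability at least $1-2^{-l}$, which proves the first assertion. In particular, almost surely all but finitely many epochs are good. Epoch $k$ ends at a time $t_k\sim k^3/3$, and $\log(\chi E_n(\kappa k^2))=-\kappa k^2+O(\log k)$. Summation gives $\log\|\tx(t_k)\|\le-(\kappa-o(1))t_k$. Since $\|\tx\|$ is nonincreasing and $t_{k+1}/t_k\to1$, the second assertion follows.
\end{proof}

\begin{rem}
Algorithm \ref{alg:data} needs no global knowledge of the network. Its guarantee is an eventual one: the agents are not told when $\cH_k$ has become optimal.
\end{rem}

\section{Discrete-time Leader-follower Networks}\label{sec:dt}

In discrete time, each agent has a self-weight $w_{ii}>0$, which is never removed. On a reduced network the error obeys $\tx(k+1)=P(\cH)\tx(k)$, where
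\[
[P(\cH)y]_i=\frac{w_{ii}y_i+\sum_{j\in J_i}w_{ij}y_j}{w_{ii}+c_i(J_i)} .
\]
The aim is now to make the spectral radius $\rho(P(\cH))$ small. For strongly connected networks, \cite[Theorem 5]{Pan} states that the FSN rule lowers it. Put
\[
p_i(J)=\frac{w_{ii}}{w_{ii}+c_i(J)},\qquad \varrho=\max_{\emptyset\ne S\subseteq\cV}\ \min_{i\in S}p_i(\cV\setminus S),\qquad Q_m(k)=\sum_{l=0}^{m-1}\binom kl(1-\varrho)^l\varrho^{k-l},
\]
with $Q_0=0$. By Assumption 1, $0<\varrho<1$. For acyclic $\cH$ we have $\rho(P(\cH))=\max_ip_i(J_i)$. The counterpart of \eqref{eq:z} is the local iteration
\begin{equation}\label{eq:zd}
z_i(k+1)=R_i(z(k)),\qquad R_i(y):=\min_{J_i\subseteq\cN_i}[P(\cH)y]_i,\qquad \one\le z(0)\le\chi\one .
\end{equation}
The map $R$ is order preserving and positively homogeneous, and $z(k)$ is positive.

By a \emph{minimizer} we mean a minimizing set of smallest size. The quantity being minimized is a weighted mean of $0$, $y_i$ and the $y_j$ with $j\in J_i$. Removing a value that is at least the mean does not raise the mean. So for $y\ge0$, a minimizer $J$ satisfies
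\begin{equation}\label{eq:minimizer}
y_j<R_i(y)\quad(j\in J),\qquad R_i(y)\le y_i ,
\end{equation}
where the last inequality comes from trying the empty set. An agent finds a minimizer by adding neighbors in increasing order of $y_j$ for as long as the mean decreases.

The next two lemmas correspond to Lemmas \ref{lem:env} and \ref{lem:key}.

\begin{lem}\label{lem:envd}
There is an ordering $i_1,\dots,i_n$ such that $p_{i_m}(\{i_1,\dots,i_{m-1}\})\le\varrho$ and $z_{i_m}(k)\le\chi Q_m(k)$ for all $m$ and $k$. Moreover, $\|z(k)\|\ge\varrho^k$.
\end{lem}
\begin{proof}
The ordering is chosen greedily, as in Lemma \ref{lem:env}. The upper bound holds for $k=0$. Assume it for $k$, let $i_m$ try its neighbors among $i_1,\dots,i_{m-1}$, and write $p\le\varrho$ for the resulting value of $p_{i_m}$. Since $Q_{m-1}\le Q_m$,
\[
\chi^{-1}z_{i_m}(k+1)\le pQ_m(k)+(1-p)Q_{m-1}(k)\le\varrho Q_m(k)+(1-\varrho)Q_{m-1}(k)=Q_m(k+1).
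\]
Let $S$ attain the maximum that defines $\varrho$. For $i\in S$ we have $R_i(\one_S)=p_i(\cV\setminus S)\ge\varrho$. Thus $R(\one_S)\ge\varrho\one_S$, and $z(k)\ge\varrho^k\one_S$ by induction.
\end{proof}

\begin{lem}\label{lem:keyd}
For $k\ge1$, the neighbor sets $J_i$ of $\cG[z(k)]$ satisfy
\[
p_i(J_i)\le\frac{z_i(k+1)}{z_i(k)}\le z_i(k)^{1/k}.
\]
\end{lem}
\begin{proof}
Let $J$ be a minimizer for $R_i(z(k))$. By \eqref{eq:minimizer}, $J\subseteq J_i$. Hence $p_i(J_i)z_i(k)\le p_i(J)z_i(k)\le z_i(k+1)$, which is the first inequality.

We prove the second by induction on $k$. Put $r_j=z_j(k)^{1/k}$. Then $r_j^{k-1}\le z_j(k-1)$ for all $j$. For $k=1$ this is $z(0)\ge\one$, and for $k\ge2$ it is the induction hypothesis. Let $J'$ be a minimizer for $R_i(z(k-1))$, and let $\pi_j$, $j\in J'\cup\{i\}$, be the corresponding entries in row $i$ of $P$. For $j\in J'$, \eqref{eq:minimizer} gives $z_j(k)\le z_j(k-1)<z_i(k)$, so $r_j\le r_i$. Trying the set $J'$ once more, we obtain
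\[
z_i(k+1)\le\sum_j\pi_jr_j^k\le r_i\sum_j\pi_jr_j^{k-1}\le r_i\sum_j\pi_jz_j(k-1)=r_iz_i(k).\qedhere
\]
\end{proof}

\begin{thm}[Convergence rate]\label{thm:discrete}
Let Assumption 1 hold and let $z$ solve \eqref{eq:zd}.
\begin{enumerate}
\item[(i)] For $\chi=1$, the schedule of minimizers has step error $z(k)$, and every schedule has step error at least $z(k)$. Moreover, $\min_\cH\rho(P(\cH))=\varrho$.
\item[(ii)] For every $k\ge1$,
\[
\rho\big(P(\cG[z(k)])\big)\le\big(\chi Q_{n-1}(k)\big)^{1/k},
\]
and the left side equals $\varrho$ for all sufficiently large $k$.
\item[(iii)] For $\chi=1$ and $k\ge n-1$, every agent is reachable from a leader in $\cG[z(k)]$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) We have $P(\cH)y\ge R(y)$, with equality for minimizers, so the statements on step errors follow by induction. In particular $\|P(\cH)^k\|\ge\varrho^k$ for all $k$, whence $\rho(P(\cH))\ge\varrho$. The ordering of Lemma \ref{lem:envd} gives an acyclic network that attains $\varrho$.

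(ii) If $z_i(k)\le\chi Q_{n-1}(k)$, then Lemma \ref{lem:keyd} gives the required bound on $p_i(J_i)$. Otherwise $i=i_n$ and $J_i=\cN_i$, so $p_i(J_i)\le\varrho$. This suffices because $Q_{n-1}(k)\ge\varrho^k$. The bound tends to $\varrho$ as $k\to\infty$, and there are finitely many reduced networks. Hence the spectral radius eventually equals $\varrho$.

(iii) Here $Q_{n-1}(k)<1$, so $c_i(J_i)>0$ for all $i$ by (ii). We conclude as in Theorem \ref{thm:reach}.
\end{proof}

\section{An Extension to Neighbor Budgets and Directed Spanning Trees}\label{sec:tree}

In \cite{Pan}, a directed spanning tree is obtained by letting each agent keep an arbitrary one of its FSN neighbors, with no guarantee on the rate. Our approach gives a fastest tree. We return to continuous time and, more generally, impose budgets $|J_i|\le b_i$ with integers $b_i\ge1$. Define
\[
c_i^b(A)=\max_{J\subseteq A,\,|J|\le b_i}c_i(J),\qquad \kappa^b=\min_{\emptyset\ne S\subseteq\cV}\ \max_{i\in S}c_i^b(\cV\setminus S)>0,
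\]
and let $z$ solve
\[
\dot z_i=F_i^b(z):=-\delta_iz_i-\max_{J\subseteq\cN_i,\,|J|\le b_i}\sum_{j\in J}w_{ij}(z_i-z_j)_+,\qquad z(0)=\one .
\]
In the network $\cG^b[y]$, agent $i$ keeps, among its neighbors with $y_j<y_i$, the $b_i$ with the largest values of $w_{ij}(y_i-y_j)$, or all of them if there are fewer. Ties are broken by index.

\begin{thm}\label{thm:budget}
The largest rate of a reduced network that meets the budgets is $\kappa^b$. For every $T>0$,
\[
\lambda_1(\cG^b[z(T)])\ge-\frac1T\log E_n(\kappa^bT)>0,
\]
and this rate equals $\kappa^b$ for all sufficiently large $T$. If there is one leader and all $b_i=1$, then $\cG^b[z(T)]$ is a directed spanning tree rooted at the leader for every $T>0$, and it is a fastest such tree for all sufficiently large $T$.
\end{thm}
\begin{proof}
The field $F^b$ is cooperative, and $F^b(y)=-L_B(\cG^b[y])y\le-L_B(\cH)y$ for every $\cH$ that meets the budgets. The proof of Lemma \ref{lem:env} applies with $c_i^b$ and $\kappa^b$ in place of $c_i$ and $\kappa$. For the supersolution, use a set that attains $c^b_{i_m}(\{i_1,\dots,i_{m-1}\})$. For the subsolution, use $F_i^b(\one_S)=-c_i^b(\cV\setminus S)$ for $i\in S$. Thus $e^{-\kappa^bt}\le\|z(t)\|\le E_n(\kappa^bt)$. As in Theorem \ref{thm:response}, no network that meets the budgets has rate above $\kappa^b$.

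In the proof of Lemma \ref{lem:key}, the inequality $(1-s^r)_+\ge(1-s)_+$ is applied term by term, so it passes through the maximum over $J$. Hence \eqref{eq:key} holds for the neighbor sets of $\cG^b[z(T)]$, and \eqref{eq:dag} gives the stated bound. That bound tends to $\kappa^b$, and there are finitely many networks, so $\kappa^b$ is attained for all large $T$.

Finally, let there be one leader and let all $b_i=1$. Since the rate is positive, each follower keeps exactly one neighbor. An agent with the smallest $z_i(T)$ keeps none, so it is the leader. An acyclic network with these properties is a spanning tree rooted at the leader.
\end{proof}

\section{An Example with Unit Weights}\label{sec:ex}

If all nonzero weights and gains equal one, then $\kappa=1$. By \eqref{eq:dag}, every acyclic reduced network that preserves reachability then has the optimal rate, including the FSN network. In this case the improvement lies in the transient response.

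Let $m\ge2$. Take a single leader $\ell$, agents $g_1,g_2,g_3$, and agents $q_k,h_k,a_k$ for $1\le k\le m$, so that $n=3m+4$. Put $g_0=a_0=\ell$ and
\begin{gather*}
\cN_\ell=\{a_m\},\qquad \cN_{g_r}=\{g_{r-1},q_1,\dots,q_m\},\qquad \cN_{q_k}=\{g_3\},\\
\cN_{h_k}=\{\ell,q_1,\dots,q_k\},\qquad \cN_{a_k}=\{a_{k-1},h_k\}.
\end{gather*}
All these links have weight one, and $\delta_\ell=1$. The network is strongly connected.

\begin{prop}
On this network, the step error of the FSN network has norm at least $1/2$ for all $t\le(m+1)/2$. The step error of the FCN schedule with $\chi=1$ has norm at most $E_5(t)$, for every $m$.
\end{prop}
\begin{proof}
Let $L_B(\cG)v=\lambda v$ with $v>0$. The row of $q_k$ reads $(1-\lambda)v(q_k)=v(g_3)$. So $0<\lambda<1$, and we may normalize $v(q_k)=1$ for all $k$. Put $d_r=1-v(g_r)$. Then $d_3=\lambda$, and the row of $g_r$ gives $d_{r-1}=\lambda+(m+1-\lambda)d_r\ge md_r$. Hence $d_0\ge m^3\lambda$. Define
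\[
\eta_k=\frac{k+v(\ell)}{k+1-\lambda}=1-\frac{d_0-\lambda}{k+1-\lambda}<1,\qquad 0\le k\le m .
\]
For $k\ge1$, the row of $h_k$ gives $v(h_k)=\eta_k$, and $\eta_k-\eta_{k-1}\ge\frac{(m^3-1)\lambda}{m(m+1)}\ge\lambda$. We have $v(a_0)<\eta_0$. If $v(a_{k-1})<\eta_{k-1}$, the row of $a_k$ gives
\[
(2-\lambda)v(a_k)=v(a_{k-1})+\eta_k<2\eta_k-\lambda<(2-\lambda)\eta_k .
\]
By induction, $v(a_k)<v(h_k)$ for all $k\ge1$, and the same row then gives $v(a_{k-1})<v(a_k)$.

In the FSN network, therefore, $\ell$ keeps no neighbor and $a_k$ keeps only $a_{k-1}$. The step error of $a_m$ is $E_{m+1}(t)$. This is at least $1-t/(m+1)$, by Markov's inequality for a Poisson variable of mean $t$.

On the other hand, $\cG$ has a spanning tree of depth four rooted at $\ell$, whose step error has norm $E_5(t)$. Theorem \ref{thm:response} completes the proof.
\end{proof}

The FSN network thus needs time of order $n$ to halve the error, while the FCN schedule needs a time independent of $n$. The same is true of the fixed network of Theorem \ref{thm:fixed}, with $\epsilon=1/8$ and $T$ defined by $E_5(T)=1/8$.

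\section{Concluding Remarks}\label{sec:end}

For leader-follower networks with a common constant input, local neighbor selection can attain the largest convergence rate of any reduced network. The FCN schedule minimizes the worst-case error at all times. The monotonicity of $z_i(t)^{1/t}$ turns this into a bound on the rate of the network obtained by stopping at any time, and in continuous time without budgets that bound is exact in the worst case.

Two questions remain open here. We do not know whether the doubling of time in Theorem \ref{thm:fixed} can be reduced, or whether the common clock and the coin flips in Algorithm \ref{alg:data} can be avoided.

\end{document}
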